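\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{clm}{Claim}

\begin{document}
\title{Tight Bounds on Approximate Equilibria\\ in Spatial Competition on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hotelling--Downs model, $m$ candidates choose distinct positions in $[0,1]$, and a unit mass of voters with a bounded density votes for whoever is closest. Pure equilibria need not exist, so one asks for an $\epsilon$-equilibrium, in which no candidate gains more than $\epsilon$ votes by moving. Bhaskar and Pyne showed that the best $\epsilon$ that can be guaranteed for all voter distributions lies between $1/(m+3)$ and $1/(m+1)$, and determined it for $m=3$.

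We show that the answer is $1/(m+3)$ for every $m\ge3$, in the limit as the minimum distance between candidates goes to zero. A profile within $\eta$ of this bound can be computed from $O(1/\eta)$ quantiles of the distribution, with a number of operations polynomial in $m$ and $1/\eta$. We also settle the variant in which candidates may share a position. There a $1/(m+3)$-equilibrium always exists, and this is optimal for every $m\ge4$, so the better bound of $1/7$ known for three candidates is an exception. Finally, our profiles are multiplicative approximate equilibria with factor arbitrarily close to $2$, and with distinct positions no constant below $2$ works for all $m$.
\end{abstract}

\section{Introduction}

A candidate choosing a platform must take into account both what the voters want and what the other candidates offer. The standard model of this choice goes back to Hotelling~\cite{Hotelling}, who studied sellers on a street, and to Downs~\cite{Downs}, who applied it to elections. Voters are spread over an interval, each candidate picks a point of the interval, and each voter supports the closest candidate. Two candidates who maximize their votes both settle at the median. With more candidates, there is often no pure equilibrium at all~\cite{EL}.

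Nonexistence alone does not tell us how strong the incentive to move is. Bhaskar and Pyne~\cite{BP} proposed to measure this by the least $\epsilon$ for which some profile leaves no candidate a gain of more than $\epsilon$. For $m$ candidates, they placed the worst-case value of $\epsilon$ between $1/(m+3)$ and $1/(m+1)$. The gap is largest for the small fields of candidates that are typical of elections: for four candidates, the two bounds are $1/7$ and $1/5$ of the electorate. In this paper we determine the worst case for every $m\ge3$.

\subsection{Related Work}

The closest work is that of Bhaskar and Pyne~\cite{BP}, whose model and notation we use. Their upper bound of $1/(m+1)$ comes from placing the candidates at equally spaced quantiles. Their lower bound comes from densities proportional to $1/z$ on intervals whose left endpoint tends to zero. For three candidates who must be at distance at least $\delta$ from each other, and a density bounded by $M$, they match the lower bound with a $(1/6+M\delta)$-equilibrium. They also show that the worst-case value for three candidates falls to $1/7$ if positions may be shared. They leave further study of this variant, and of multiplicative approximation, open.

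In a later paper~\cite{BP2}, the same authors study computation. For bounded densities, their algorithm finds a $4\epsilon$-equilibrium whenever an $\epsilon$-equilibrium exists, in time polynomial in $m$, $M$ and $1/\epsilon$. The general guarantee quoted there is still $1/(m+1)$, and we know of no earlier improvement on it for $m\ge4$.

Other existence results require many candidates relative to the given distribution. Fournier~\cite{Fournier} constructs additive and multiplicative approximate equilibria on networks, for sufficiently regular densities and sufficiently many players. Frongillo et al.~\cite{FHMT} obtain exact equilibria for finitely supported distributions and sufficiently many players. In our results $m$ is fixed first, and the density may then be chosen adversarially.

\subsection{Our Contribution}

Our main result is that for every $m\ge3$, every density bounded by $M$, and every sufficiently small $\delta>0$, there is a $(\frac1{m+3}+2M\delta)$-equilibrium with the candidates at distance at least $\delta$ from each other (Theorem~\ref{thm:main}). As in the three-candidate result of~\cite{BP}, the second term vanishes as $\delta\to0$, and the bound then matches their lower bound. With an additional error $\eta$, such a profile can be computed from fewer than $5/\eta$ quantiles, using a number of operations that is polynomial in $m$ and $1/\eta$ and independent of $M$ (Theorem~\ref{thm:alg}).

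We next allow candidates to share positions. In this variant a $\frac1{m+3}$-equilibrium always exists, with no error term (Theorem~\ref{thm:variant-ub}), and for $m\ge4$ no smaller bound holds for all densities (Theorem~\ref{thm:variant-lb}). Thus, for $m\ge3$, sharing improves the worst case only when $m=3$. Lastly, with distinct positions, the worst-case multiplicative factor lies between $1+2^{-1/(m-2)}$ and $2$ (Theorem~\ref{thm:mult}). Table~\ref{tab} summarizes the additive bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & $m=3$~\cite{BP} & $m\ge4$~\cite{BP} & $m\ge4$, this paper\\ \hline
Distinct positions & $1/6$ & between $\frac1{m+3}$ and $\frac1{m+1}$ & $\frac1{m+3}$\\ \hline
Shared positions allowed & $1/7$ & open & $\frac1{m+3}$\\ \hline
\end{tabular}
\caption{The infimum of all $\epsilon$ such that every bounded density admits an $\epsilon$-equilibrium.}
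\label{tab}
\end{table}

The profiles we construct have a simple shape. For some $t\le1/(m+3)$, there are $2t$ votes beyond each extreme candidate, no candidate collects more than $t$ votes in the direction of a neighbour, and every candidate has at least $t$ votes. This shape is suggested by the three-candidate profile in~\cite[Theorem~4]{BP}, and by the comparison between whole markets and half-markets in Eaton and Lipsey~\cite{EL}.

The difficulty is to obtain this shape with exactly $m$ candidates. For a fixed $t$ we can place candidates from left to right, but the placement is discontinuous in $t$, so we cannot simply tune $t$ until the count is right. Instead we take two placements with almost equal values of $t$, one with too many candidates and one with too few, and join them where they cross. A similar exchange is used for shortest paths with a prescribed number of edges in Monge graphs~\cite{AST}.

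\section{Preliminaries and Notation}

The voters have a probability density $f$ on $[0,1]$, with $f\le M$ and distribution function $F$. The density need not be continuous or positive. There are $m\ge3$ candidates, and we list a profile $X=(x_1,\dots,x_m)\in[0,1]^m$ in nondecreasing order. For $x\le y$, let
\[
r(x,y)=F\Big(\frac{x+y}2\Big)-F(x),\qquad \ell(x,y)=F(y)-F\Big(\frac{x+y}2\Big).
\]
If $x$ and $y$ are adjacent candidates, these are the votes that $x$ collects on its right and that $y$ collects on its left. Note that $\ell(x,y)$ is nonincreasing in $x$.

The \emph{inner votes} of $X$ are the quantities $U_i^R(X)=r(x_i,x_{i+1})$ and $U_{i+1}^L(X)=\ell(x_i,x_{i+1})$ for $1\le i<m$. The two \emph{outer votes} are $U_1^L(X)=F(x_1)$ and $U_m^R(X)=1-F(x_m)$. We put $U_i(X)=U_i^L(X)+U_i^R(X)$. The \emph{gaps} of $X$ are the $m+1$ intervals $[0,x_1],[x_1,x_2],\dots,[x_m,1]$.

In the basic model the positions must be distinct, and $U_i(X)$ is the utility of candidate $i$. In intermediate steps we use the same formulas for profiles with ties. A profile is \emph{$\delta$-separated} if $x_{i+1}-x_i\ge\delta$ for all $i<m$.

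\begin{definition}[$\epsilon$-equilibrium]
A profile with distinct positions is an $\epsilon$-equilibrium if no candidate can increase her utility by more than $\epsilon$ by moving to a point of $[0,1]$ that no other candidate occupies.
\end{definition}

In~\cite{BP}, deviations must also respect the separation $\delta$, and the limit $\delta\to0$ is then taken. Our upper bounds give $\delta$-separated profiles and hold against all the deviations above, so they also apply for fixed small $\delta$. Our lower bounds, like the lower bound of $1/(m+3)$ in~\cite{BP}, concern the limit.

Our algorithm accesses the distribution only through queries $\mathrm{Cut}(0,v)$, which return a point $y$ with $F(y)=v$.

\section{Approximate Equilibria for $m$ Candidates}

We first prove existence, and then turn the proof into an algorithm.

\begin{theorem}\label{thm:main}
Let $m\ge3$, let $f$ be a density bounded by $M$, and let $\delta>0$ satisfy $M\delta\le\frac1{2m+2}$. Then there is a $\delta$-separated $\big(\frac1{m+3}+2M\delta\big)$-equilibrium.
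\end{theorem}

We look for profiles of the following kind.

\begin{definition}[Balanced profile]
Let $0<s\le t$. A profile $X$, possibly with ties, is \emph{$(s,t)$-balanced} if
\begin{enumerate}
\item[(B1)] both outer votes lie in $[2s,2t]$;
\item[(B2)] every inner vote is at most $t$;
\item[(B3)] $\max\{U_i^L(X),U_i^R(X)\}\ge s$ for $1<i<m$.
\end{enumerate}
\end{definition}

In such a profile every gap has mass at most $2t$, and $U_i(X)\ge s$ for every $i$. The proof of the theorem consists of five claims. The first two turn a balanced profile into an approximate equilibrium, and the other three construct a balanced profile.

\begin{clm}\label{clm:dev}
Let $X$ be a profile, possibly with ties, in which every inner vote is at most $A$ and every gap has mass at most $B$. If candidate $i$ moves to a point that no other candidate occupies, she receives at most $\max\{B,U_i(X)+A\}$ votes. If another candidate is also at $x_i$, she receives at most $B$.
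\end{clm}

\begin{proof}
Let $y$ be the new position. If $x_i$ remains occupied, or if another candidate lies between $x_i$ and $y$, then all her new voters lie in a single gap of $X$. Otherwise she keeps her neighbours, and by symmetry we may assume $y\le x_i$. She then gains nothing on the right. If $i=1$ she gains nothing on the left either. If $i>1$, every voter she gains lies in $[x_{i-1},(x_{i-1}+x_i)/2]$, which has mass $U_{i-1}^R(X)\le A$.
\end{proof}

\begin{clm}\label{clm:sep}
Let $X$ be $(s,t)$-balanced and let $0<M\delta\le s$. Define $x_1'=x_1$ and $x_i'=\max\{x_i,x_{i-1}+\delta\}$ for $i>1$. Then $X'$ is a $\delta$-separated $(2t-s+2M\delta)$-equilibrium in which every candidate has at least $s-M\delta$ votes.
\end{clm}

\begin{proof}
Each candidate moves to the right by at most $\delta$. Since $M(1-x_m)\ge2s$, we have $x_m'\le1$. Clearly $x_2'-x_1'\ge\delta$. For $1<i<m$,
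\[
s\le U_i(X)\le M\,\frac{x_{i+1}-x_{i-1}}2,
\]
so $x_{i+1}\ge x_{i-1}+2\delta$. Hence $x_{i+1}'\ge\max\{x_{i-1}+2\delta,\,x_i+\delta\}=x_i'+\delta$, and $X'$ is $\delta$-separated.

The value of $F$ at each candidate and at each midpoint increases by an amount in $[0,M\delta]$. Therefore each inner vote, each utility, and the mass of each gap changes by at most $M\delta$. In particular $U_i(X')\ge s-M\delta$, and Claim~\ref{clm:dev} applies to $X'$ with $A=t+M\delta$ and $B=2t+M\delta$. The gain from a deviation is thus at most $\max\{2t-s+2M\delta,\ t+M\delta\}=2t-s+2M\delta$.
\end{proof}

For the next two claims, assume that $F$ is strictly increasing on $[0,1]$. So that the construction never runs out of voters, we set $F(x)=x$ for $x\ge1$. Then $F$ is an increasing homeomorphism of $[0,\infty)$, and $r$ and $\ell$ are defined for all $0\le x\le y$.

For $t>0$, a \emph{$t$-chain} of length $k\ge1$ is a sequence $x_1\le\dots\le x_k$ in $[0,\infty)$ such that $F(x_1)=2t$ and
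\begin{align*}
\max\{r(x_i,x_{i+1}),\,\ell(x_i,x_{i+1})\}&\le t &&\text{for }1\le i<k,\\
\max\{\ell(x_{i-1},x_i),\,r(x_i,x_{i+1})\}&= t &&\text{for }1<i<k.
\end{align*}
The chain is \emph{anchored} if $k=1$ or $\ell(x_{k-1},x_k)=t$. In that case its last candidate already has enough votes from the left. Suppose that $y\ge x_k$ satisfies $r(x_k,y)\le t$ and $\ell(x_k,y)\le t$. Then appending $y$ gives a $t$-chain provided that the original chain is anchored or that $r(x_k,y)=t$.

The next claim shows that chains of successive lengths can end anywhere in successive intervals, and that these intervals advance by at least $t$ votes per candidate on average.

\begin{clm}\label{clm:ladder}
For every $t>0$ there is an infinite sequence $z_1\le z_2\le\cdots$ with $F(z_1)=2t$ such that:
\begin{enumerate}
\item[(i)] for every $j\ge2$ and $y\in[z_{j-1},z_j]$, there is a $t$-chain $x_1,\dots,x_j$ with $x_j=y$ and $x_{j-1}\le z_{j-1}$;
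\item[(ii)] $(j+1)t\le F(z_j)\le2jt$ for every $j\ge1$.
\end{enumerate}
\end{clm}

\begin{proof}
The upper bound in (ii) follows from (i), since there are at most $2t$ votes between consecutive points of a chain. For the rest, define the continuous function
\[
\rho(p)=2F^{-1}(F(p)+t)-p .
\]
Then $\rho(p)>p$ and $r(p,\rho(p))=t$. Moreover, $r(p,y)\le t$ for all $y\in[p,\rho(p)]$. The function $\rho$ need not be monotone.

We construct the sequence inductively, maintaining (i) and the lower bound in (ii). We also assign each index $j$ one of two types, with the following meanings.
\begin{itemize}
\item \emph{Type A:} some anchored $t$-chain of length $j$ ends at $z_j$.
\item \emph{Type B:} $j\ge2$, $z_j=\rho(z_{j-1})$, and $\ell(z_{j-1},z_j)<t$.
\end{itemize}
We start with $z_1=F^{-1}(2t)$, and index $1$ has type A. Suppose that $z_1,\dots,z_j$ have been constructed.

\paragraph{Case I: $j$ has type A.}
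Let $z_{j+1}$ be the least $q\in[z_j,\rho(z_j)]$ with $\ell(z_j,q)=t$. If there is no such $q$, let $z_{j+1}=\rho(z_j)$. Since $\ell(z_j,z_j)=0$ and $\ell$ is continuous, every $y\in[z_j,z_{j+1}]$ satisfies $\ell(z_j,y)\le t$, as well as $r(z_j,y)\le t$. Appending $y$ to the anchored chain that ends at $z_j$ proves (i) for $j+1$.

If $q$ exists, the chain obtained for $y=z_{j+1}$ is anchored, and we give $j+1$ type A. Otherwise $\ell(z_j,z_{j+1})<t$, and we give it type B. In both situations one of $\ell(z_j,z_{j+1})$ and $r(z_j,z_{j+1})$ equals $t$. Hence $F(z_{j+1})\ge F(z_j)+t\ge(j+2)t$.

\paragraph{Case II: $j$ has type B.}
Let $h(p)=\ell(p,\rho(p))$, so that $h$ is continuous and $h(z_{j-1})<t$. Let $p^*$ be the least $p\in[z_{j-1},z_j]$ with $h(p)=t$. If there is no such $p$, let $p^*=z_j$. In either situation $h\le t$ on $[z_{j-1},p^*]$. Set $z_{j+1}=\rho(p^*)$.

If $h(p^*)<t$, then $p^*=z_j$ and $F(z_{j+1})\ge F(z_j)+t\ge(j+2)t$. If $h(p^*)=t$, then
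\[
F(z_{j+1})=F(p^*)+2t\ge F(z_{j-1})+2t\ge(j+2)t,
\]
while $F(z_j)=F(z_{j-1})+t+h(z_{j-1})<F(z_{j-1})+2t$. So in both situations $z_{j+1}>z_j$ and the lower bound in (ii) holds.

Now let $y\in[z_j,z_{j+1}]=[\rho(z_{j-1}),\rho(p^*)]$. By the intermediate value theorem, $y=\rho(p)$ for some $p\in[z_{j-1},p^*]$. By (i) for the index $j$, some $t$-chain of length $j$ ends at $p$. We may append $y$ to it, because $r(p,y)=t$ and $\ell(p,y)=h(p)\le t$. As $p\le z_j$, this proves (i) for $j+1$.

If $h(p^*)=t$, the chain obtained from $p=p^*$ is anchored, and we give $j+1$ type A. Otherwise $z_{j+1}=\rho(z_j)$ and $\ell(z_j,z_{j+1})<t$, and we give it type B.
\end{proof}

Write $z_j(t)$ for the sequence just constructed. Call $t$ \emph{low} if $F(z_m(t))\le1-2t$, and \emph{high} if $F(z_m(t))\ge1-2t$. Every $t$ is low or high. By Claim~\ref{clm:ladder}(ii),
\begin{equation}\label{eq:ends}
\frac1{2m+2}\ \text{ is low},\qquad\text{and}\qquad \frac1{m+3}\ \text{ is high}.
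\end{equation}
A value that is both low and high would give a $(t,t)$-balanced profile at once. However, $z_m(t)$ is defined through least roots, which need not vary continuously with $t$. The following claim takes the place of continuity.

\begin{clm}\label{clm:splice}
Let $\frac1{2m+2}\le s\le t\le\frac1{m+3}$. If $s$ is low and $t$ is high, then there is an $(s,t)$-balanced profile with exactly $m$ candidates.
\end{clm}

\begin{proof}
Let $\beta=F^{-1}(1-2t)$. Suppose first that $z_m(s)\ge\beta$. Then $1-F(z_m(s))\in[2s,2t]$, so an $s$-chain of length $m$ ending at $z_m(s)$ lies in $[0,1]$ and is $(s,t)$-balanced.

Otherwise, let $n$ be the least index with $z_n(s)\ge\beta$. Then $n>m$, and $n\le2m+1$ by Claim~\ref{clm:ladder}(ii). Take an $s$-chain of length $n$ ending at $\beta$, and let $W=(w_1,\dots,w_m)$ consist of its last $m$ points. The profile $W$ satisfies (B2) and (B3). Its right outer vote is $2t$, and $F(w_1)\ge2s$. If $w_1\le z_1(t)$, then $F(w_1)\le2t$, and $W$ is $(s,t)$-balanced.

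It remains to consider $w_1>z_1(t)$. Since $t$ is high, $w_m=\beta\le z_m(t)$. Let $i$ be the least index with $w_i\le z_i(t)$. Then $2\le i\le m$ and
\[
z_{i-1}(t)<w_{i-1}\le w_i\le z_i(t).
\]
Claim~\ref{clm:ladder}(i) gives a $t$-chain $x_1,\dots,x_{i-1},w_i$ with $x_{i-1}\le z_{i-1}(t)<w_{i-1}$. Consider the profile
\[
X=(x_1,\dots,x_{i-1},w_i,w_{i+1},\dots,w_m).
\]
Both of its outer votes equal $2t$. Any two consecutive points are consecutive in the $t$-chain or in $W$, which gives (B2). A candidate $j\ne i$ with $1<j<m$ has the same neighbours as in the $t$-chain or in $W$, and so satisfies (B3). Finally, if $i<m$, candidate $i$ has the same right votes as in $W$, and her left votes are
\[
\ell(x_{i-1},w_i)\ge\ell(w_{i-1},w_i).
\]
Hence she satisfies (B3) as well.
\end{proof}

We now drop the assumption that $F$ is strictly increasing.

\begin{clm}\label{clm:exact}
For every density $f$, there is a $(t,t)$-balanced profile for some $t\in\big[\frac1{2m+2},\frac1{m+3}\big]$.
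\end{clm}

\begin{proof}
For $k\ge1$, the distribution function $F_k(x)=(1-\frac1k)F(x)+\frac xk$ on $[0,1]$ is continuous and strictly increasing. Start from the two values in~\eqref{eq:ends} and bisect $k$ times, always keeping a left endpoint that is low for $F_k$ and a right endpoint that is high for $F_k$. This yields $s_k\le t_k$ with $t_k-s_k\le2^{-k}$. By Claim~\ref{clm:splice}, some profile $X^k$ is $(s_k,t_k)$-balanced for $F_k$.

Along a subsequence, $X^k$ converges to a profile $X$, and $s_k$ and $t_k$ converge to a common limit $t$. Since $F_k\to F$ uniformly and $F$ is continuous, the inner and outer votes of $X^k$ under $F_k$ converge to those of $X$ under $F$. The weak inequalities (B1)--(B3) pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t$ and a $(t,t)$-balanced profile from Claim~\ref{clm:exact}. Since $M\delta\le\frac1{2m+2}\le t$, Claim~\ref{clm:sep} gives a $\delta$-separated $(t+2M\delta)$-equilibrium. As $t\le\frac1{m+3}$, the theorem follows.
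\end{proof}

To obtain an algorithm, we carry out the construction on a piecewise linear approximation of $F$, for which all the required roots can be found exactly.

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eta\in(0,1)$, a $\delta$-separated $\big(\frac1{m+3}+2M\delta+\eta\big)$-equilibrium can be computed with fewer than $5/\eta$ Cut queries and a number of arithmetic operations and comparisons polynomial in $m$ and $1/\eta$. If $\delta$, $\eta$ and the answers to the queries are rationals of at most $b$ bits, the running time is polynomial in $m$, $1/\eta$ and $b$.
\end{theorem}

\begin{proof}
Let $N=\lceil5/\eta\rceil$. Set $q_0=0$, $q_N=1$, and $q_j=\mathrm{Cut}(0,j/N)$ for $0<j<N$. These points are strictly increasing. Let $G$ be the piecewise linear function with $G(q_j)=j/N$. It is strictly increasing, its slopes are at most $M$, and $|F-G|\le1/N$.

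Working with $G$, bisect as in Claim~\ref{clm:exact} until we have a low $s$ and a high $t$ with $0\le t-s\le1/N$. Then apply Claims~\ref{clm:splice} and~\ref{clm:sep}. Under $G$, no deviation from the resulting profile gains more than
\[
2t-s+2M\delta\le\frac1{m+3}+\frac1N+2M\delta .
\]
The voters of a candidate always form an interval, so any utility differs by at most $2/N$ between $F$ and $G$. Under $F$, the gain is therefore at most $\frac1{m+3}+\frac5N+2M\delta$, as required.

For the running time, the bisection examines $O(\log N)$ values of $t$. For each of them we need at most $2m+1$ terms of the sequence in Claim~\ref{clm:ladder}. Under $G$, the functions $\rho$ and $q\mapsto\ell(z_j,q)$ are piecewise linear with $O(N)$ pieces. The function $h(p)=G(\rho(p))-G(p)-t$ is piecewise linear with $O(N^2)$ pieces. So each least root is found by scanning polynomially many pieces. A chain with a given endpoint is recovered by following the induction backwards. In Case II we take the least solution of $\rho(p)=y$ in $[z_{j-1},p^*]$, and in Case I we use the stored anchored chain. In all, $O(m^2)$ positions are computed for each $t$.

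Each value of $t$ has $O(\log(mN))$ bits. Every new position or breakpoint has the form $cx+c'$. Here $x$ is a single earlier position, and $c,c'$ are obtained by a constant number of operations from $t$ and the numbers $q_j$ and $j/N$. Each step thus adds $O(b+\log(mN))$ bits, and all numbers have polynomial length.
\end{proof}

\section{Approximate Equilibria for $m$ Candidates in a Variant}

We now consider the variant from~\cite{BP} in which several candidates may choose the same position. They then divide the votes for that position equally. A profile is an $\epsilon$-equilibrium in this variant if no candidate gains more than $\epsilon$ by moving to any point of $[0,1]$, occupied or not. Since ties no longer have to be broken, we can use a balanced profile directly.

\begin{theorem}\label{thm:variant-ub}
Suppose positions may be shared. For every $m\ge3$ and every density $f$, there is a $\frac1{m+3}$-equilibrium in which, moreover, no candidate can more than double her votes by moving.
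\end{theorem}

\begin{proof}
Let $X$ be the $(t,t)$-balanced profile from Claim~\ref{clm:exact}. The votes for a position are the sum of $U_i(X)$ over the candidates $i$ located there. Each $U_i(X)$ is at least $t$, so every candidate receives at least $t$ votes. It therefore suffices to show that no deviation gains more than $t$.

For a move to a point occupied by no other candidate, apply Claim~\ref{clm:dev} with $A=t$ and $B=2t$. A candidate who was alone gets at most $\max\{2t,U_i(X)+t\}=U_i(X)+t$. A candidate who shared her position gets at most $2t$. In both cases the gain is at most $t$.

Now suppose candidate $i$ joins another candidate at $p$. By (B1), $0<p<1$. Let $L$ and $R$ be the votes that $p$ attracts from its left and its right when $i$ is removed. By joining, she gets at most $(L+R)/2\le\max\{L,R\}$. But $L$ and $R$ are the limits of her votes at unoccupied points that approach $p$ from the left and from the right. So this move also gains at most $t$.
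\end{proof}

For three candidates this bound can be improved to $1/7$~\cite[Theorem~8]{BP}. For more candidates it cannot be improved.

\begin{theorem}\label{thm:variant-lb}
Suppose positions may be shared, and let $m\ge4$. For every $\gamma>0$ there is a bounded density for which every $\epsilon$-equilibrium has $\epsilon\ge\frac1{m+3}-2\gamma$.
\end{theorem}

We use the density and the deviations of Bhaskar and Pyne~\cite[Theorems~6 and~7]{BP}. What we add is the accounting for shared positions. Let $f_\gamma(z)=\gamma/z$ on $[e^{-1/\gamma},1]$, and $f_\gamma(z)=0$ elsewhere. This is a bounded probability density, and for $0\le x\le y\le1$,
\begin{equation}\label{eq:left}
\ell(x,y)\le F(y)-F(y/2)\le\gamma .
\end{equation}
Given a profile, let $p_1<\dots<p_k$ be the occupied positions, and let $n_j$ be the number of candidates at $p_j$. Put $p_0=0$ and $p_{k+1}=1$, and let $g_j=F(p_{j+1})-F(p_j)$ for $0\le j\le k$. We say that a candidate can \emph{approach} $v$ votes if the supremum of her votes over moves to unoccupied points is at least $v$.

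\begin{clm}\label{clm:log}
Under $f_\gamma$, the following hold in every profile.
\begin{enumerate}
\item[(a)] For $2\le j\le k$, the position $p_j$ receives at most $g_j+\gamma$ votes in total.
\item[(b)] For $0\le j\le k$, every candidate can approach $g_j-\gamma$ votes.
\item[(c)] If $2\le j\le k$ and $n_j=1$, the candidate at $p_j$ can approach $g_{j-1}+g_j-\gamma$ votes.
\end{enumerate}
\end{clm}

\begin{proof}
For (a), the position gets at most $g_j$ votes from its right and, by~\eqref{eq:left}, at most $\gamma$ from its left.

For (b), we may assume $g_j>0$. If $j=0$, the candidate moves just to the left of $p_1$, and otherwise just to the right of $p_j$. In the limit she wins all the voters in $[p_j,p_{j+1}]$, except possibly the left votes of a candidate at $p_{j+1}$. By~\eqref{eq:left}, these are at most $\gamma$.

For (c), she moves just to the right of $p_{j-1}$. Since $p_j$ is now vacant, the same argument applies to the interval $[p_{j-1},p_{j+1}]$.
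\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variant-lb}]
Consider an $\epsilon$-equilibrium under $f_\gamma$, and let $u$ be the smallest utility in it. Part (b) of Claim~\ref{clm:log} gives
\begin{equation}\label{eq:all}
g_j\le u+\epsilon+\gamma\qquad\text{for }0\le j\le k,
\end{equation}
and parts (a) and (c) give
\begin{equation}\label{eq:single}
g_{j-1}\le\epsilon+2\gamma\qquad\text{if }2\le j\le k\text{ and }n_j=1 .
\end{equation}
We show that $u\le\epsilon+3\gamma$. This follows in each of four cases from the inequality stated.

\medskip\noindent\textbf{Case I:} $k=1$. At least four candidates share all the votes, so $4u\le g_0+g_1\le2(u+\epsilon+\gamma)$.

\medskip\noindent\textbf{Case II:} $k\ge2$ and $n_k\ge2$. By (a) and~\eqref{eq:all}, $2u\le g_k+\gamma\le u+\epsilon+2\gamma$.

\medskip\noindent\textbf{Case III:} $k\ge3$ and $n_k=1$. By (a) and~\eqref{eq:single}, $u\le g_{k-1}+\gamma\le\epsilon+3\gamma$.

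\medskip\noindent\textbf{Case IV:} $k=2$ and $n_2=1$. There are $m-1\ge3$ candidates at $p_1$. By~\eqref{eq:all} and~\eqref{eq:single}, $3u\le g_0+g_1\le u+2\epsilon+3\gamma$.

\medskip
Now~\eqref{eq:all} gives $g_j\le2(\epsilon+2\gamma)$ for all $j$. Together with~\eqref{eq:single}, this shows that $g_{j-1}\le n_j(\epsilon+2\gamma)$ for $2\le j\le k$. Hence
\[
1=g_0+g_k+\sum_{j=2}^k g_{j-1}\le(4+m-n_1)(\epsilon+2\gamma)\le(m+3)(\epsilon+2\gamma).\qedhere
\]
\end{proof}

This proof uses only moves to unoccupied points. For distinct positions and any $m\ge3$, only Case III arises, and we recover the lower bound of~\cite{BP} that shows Theorem~\ref{thm:main} to be tight.

\section{Multiplicative Approximate Equilibria}

We return to distinct positions. For $\alpha\ge1$, a profile is a \emph{multiplicative $\alpha$-equilibrium} if no candidate can obtain more than $\alpha$ times her current votes by moving to an unoccupied point.

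\begin{theorem}\label{thm:mult}
Let $m\ge3$. For every $\alpha>2$, every bounded density admits a multiplicative $\alpha$-equilibrium. For every $\alpha$ with $1\le\alpha<1+2^{-1/(m-2)}$, some bounded density admits none.
\end{theorem}

\begin{proof}
In the profile constructed for Theorem~\ref{thm:main}, each candidate has at least $t-M\delta$ votes and can gain at most $t+2M\delta$, where $t>0$ does not depend on $\delta$. The resulting factor $1+(t+2M\delta)/(t-M\delta)$ tends to $2$ as $\delta\to0$. This proves the first statement.

For the second, note that $\alpha<2$ and $\theta=(\alpha-1)^{m-2}<1/2$. Suppose $f_\gamma$ admits a multiplicative $\alpha$-equilibrium with utilities $u_1,\dots,u_m$. For $2\le i<m$, parts (c) and (a) of Claim~\ref{clm:log} give
\[
\alpha u_{i+1}\ge g_i+g_{i+1}-\gamma\ge u_i+u_{i+1}-3\gamma .
\]
So $u_i\le(\alpha-1)u_{i+1}+3\gamma$, and by iteration $u_2\le\theta u_m+3(m-2)\gamma$. Parts (b) and (a) give $2u_2\ge g_m-\gamma\ge u_m-2\gamma$. Combining the last two bounds, we obtain $(1-2\theta)u_2\le3m\gamma$.

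On the other hand, some gap has mass at least $\frac1{m+1}$, so part (b) also gives $2u_2\ge\frac1{m+1}-\gamma$. These two bounds on $u_2$ are incompatible when $\gamma$ is small enough.
\end{proof}

\section{Conclusion}

The worst-case additive approximation to equilibrium on the line is $1/(m+3)$, for all $m\ge3$ with distinct positions and for all $m\ge4$ with shared positions. The densities proportional to $1/z$ found by Bhaskar and Pyne are thus, in the limit, the least stable ones.

Two questions remain. Our algorithm uses $O(1/\eta)$ queries to come within $\eta$ of the optimal guarantee, whereas $m$ queries suffice for the guarantee $1/(m+1)$. We do not know whether a number of queries polynomial in $m$ and $\log(1/\eta)$ is enough. Also, Theorem~\ref{thm:mult} shows that the worst-case multiplicative factor tends to $2$ as $m$ grows, but it does not determine this factor for a fixed $m$.

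\end{document}
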